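# Sharp Negative Control Bounds in Multi-Treatment Causal Inference without an Outcome Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative control treatments narrow the set of causal effects that are compatible with confounded data. Zheng, D'Amour and Franks (2021) described this set for Gaussian outcomes that are linear in the unobserved confounders. We determine it exactly with no outcome model, for every bound on the partial $R^2$ of the confounders. In the linear theory the width of the set is proportional to $\Delta^{1/2}$, where $\Delta$ is the part of that $R^2$ not explained by the controls. We show that, under a Gaussian factor model for the treatments, one eigenvalue $\lambda$ decides whether this law survives. The width has order $\Delta^{1/2}$ if $\lambda<2$. It is $\Delta^{1/\lambda+o(1)}$ if $\lambda\ge2$ and the regression errors have light tails, and it is infinite if $\lambda$ exceeds their tail index. Treatment–confounder interactions are the only cause of this change: without them, the original interval holds under arbitrarily nonlinear confounding.

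## 1 Introduction

When confounders go unmeasured, the observed distribution usually determines a set of causal effects rather than a single effect. Some features of this set reflect substantive knowledge, while others reflect a convenient functional form. An analyst needs to know which are which.

We study this question for several simultaneous treatments, some of which are known not to affect the outcome. Zheng, D'Amour and Franks (2021a, Theorem 1), henceforth ZDF, showed how such negative controls shift and shorten the partial identification region. Their outcome is Gaussian, linear in the confounders, and free of treatment–confounder interactions. They leave open the extension to nonlinear models and interactions, and suggest stating the negative control assumption there as a conditional independence. We solve that identification problem.

**Related Work.** Zheng et al. (2024) treat negative control outcomes, and Kang et al. (2023) treat multiple treatments and outcomes together. Both keep an outcome mean that is linear in the confounders. Zheng et al. (2021b) allow non-Gaussian outcomes, and derive their bounds under a Gaussian copula. Miao et al. (2023) need no outcome model, but their controls must be complete for the whole confounder, which gives point identification. Ghassami et al. (2023) obtain proxy-based bounds without completeness, in a setting with no factor model or $R^2$ restriction. Chernozhukov et al. (2021) bound omitted variable bias by a nonparametric partial $R^2$, using the Cauchy–Schwarz inequality and a square-integrable weight.

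With neither controls nor an $R^2$ restriction, our problem is one of data combination, and our bounds reduce to the rearrangement bounds of Cross and Manski (2002) and Fan, Sherman and Shum (2014). We take the use of convex order to describe identified sets from that literature (D'Haultfœuille, Gaillac and Maurel, 2022). The reduction of a majorization-constrained projection to isotonic regression is known in finite dimensions (see Blondel et al., 2020).

**Contributions.** We give 1) the exact region under negative controls and an $R^2$ bound, for unrestricted outcome models and a general class of treatment models; 2) the exponent of its width in the Gaussian factor model, with matching upper and lower bounds; and 3) an extension of the ZDF interval to all additive confounding. That interval is already exact within its own model, so the gain lies in removing the model and finding what replaces the interval.

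## 2 Problem Setting

### 2.1 Multiple Treatments and Negative Controls

Let $T=(A,Z)$ be a $k$-vector of treatments, $Y$ a scalar outcome, and $U$ an $m$-vector of unobserved confounders. We assume latent ignorability, positivity and SUTVA. Write $\Pi$ for the law of $U$ and $\Pi_t$ for its law given $T=t$. As in ZDF, these laws are taken to be identified up to a relabeling of $U$, so we treat them as known. The observed law $P_t$ of $Y$ given $T=t$ has mean $\check g(t)$ and variance $\sigma_t^2\in(0,\infty)$. Conditional laws are specified at every $t$.

An *outcome model* is any probability kernel $K(dy\mid t,u)$. The treatments $Z$ are *negative controls*, meaning that $K$ depends on $t=(a,z)$ only through $a$. A finite list of null contrasts would not be enough here, because it places no restriction on $K$ at other treatment values. The model is *compatible* if
$$
P_{a,z}=\int K(\cdot\mid a,u)\,\Pi_{a,z}(du)\qquad\text{for all }(a,z).
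$$

Let $g(a,u)$ be the mean of $K$. Fix $t_j=(a_j,z_j)$, $j=1,2$, with $a_1\ne a_2$, and define
$$
\tau=\int\{g(a_1,u)-g(a_2,u)\}\,\Pi(du),\qquad \mathrm{Bias}=\check g(t_1)-\check g(t_2)-\tau .
$$
The strength of confounding is measured by
$$
R^2(t)=\operatorname{Var}\{g(a,U)\mid T=t\}/\sigma_t^2 .
$$
For $\rho\le1$, the *region* $\mathcal I(\rho)$ is the set of biases of compatible models that have $R^2(t)\le\rho$ for all $t$ and $\Pi$-integrable $g(a_1,\cdot)$ and $g(a_2,\cdot)$.

Our leading example is the *Gaussian factor model*
$$
U\sim N(0,I_m),\qquad T\mid U\sim N(BU,\Psi),\qquad \operatorname{rank}B=m,\quad \Psi\succ0. \tag{1}
$$
Here $\Pi_t=N(\mu_t,\Sigma)$, with $\Sigma=(I+B'\Psi^{-1}B)^{-1}$ and $\mu_t=\Sigma B'\Psi^{-1}t$. Let $M$ have columns $\Sigma^{-1/2}\mu_t$, as $t$ runs over the unit vectors of the control coordinates. Let $P^\perp$ project onto the orthogonal complement of its column space, and let $\check\tau_{\mathcal C}$ be the row vector of naive effects of the controls. For $Y=g_0(A)+\gamma'U+\epsilon$ with independent Gaussian noise, so that $\sigma_t=\sigma$, the theorem of ZDF states that
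$$
\mathrm{Bias}\in \check\tau_{\mathcal C}M^\dagger\Sigma^{-1/2}\mu_{t_1-t_2}\ \pm\ \sigma\sqrt{\rho-R^2_{\min}}\;\big\|P^\perp\Sigma^{-1/2}\mu_{t_1-t_2}\big\|, \tag{2}
$$
where $R^2_{\min}=\|\check\tau_{\mathcal C}M^\dagger\|^2/\sigma^2$.

### 2.2 Parameterizing the Confounder

We split the confounder into a part $V$ that the controls reveal and a part $H$ that stays hidden.

**Condition 1.** After relabeling, $U=(V,H)$, and there are kernels $\eta_a$ and positive functions $w_t,L_a$, all jointly measurable, such that
$$
\Pi_{a,z}(dv,dh)=w_{a,z}(v)\,\Pi_V(dv)\,\eta_a(dh\mid v),\qquad
\Pi(dv,dh)=L_a(v,h)\,\Pi_V(dv)\,\eta_a(dh\mid v).
$$
Here $\Pi_V$ is the law of $V$. For each $a$, a bounded function of $V$ with mean zero under every $\Pi_{a,z}$ vanishes almost everywhere.

This condition does not require Gaussianity. Suppose $Z=B_ZU+\varepsilon$, where $\varepsilon$ is independent of $(A,U)$ and has a bounded positive density and a nonvanishing characteristic function. Then the condition holds with $V$ the projection of $U$ on the row space of $B_Z$, since convolution with the law of $\varepsilon$ is injective.

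The next condition keeps intervention means finite. Throughout, $p'=p/(p-1)$.

**Condition 2 (at $a$).** There are $p\in[2,\infty)$ and a probability measure $\nu_0$ such that $\int E(|Y|^p\mid a,z)\,\nu_0(dz)<\infty$ and $d\Pi/dG\in L^{p'}(G)$, where $G=\int\Pi_{a,z}\,\nu_0(dz)$.

In model (1), let $r=\operatorname{rank}M$. Take $V$ and $H$ to be orthonormal coordinates of $\Sigma^{-1/2}U$ in the column space of $M$ and in its complement. Then
$$
(V,H)\mid T=t\ \sim N\big((v_t,h_a),I_m\big),\qquad (V,H)\sim N(0,\Lambda),\quad\Lambda\succ I,
$$
and $z\mapsto v_{(a,z)}$ is an affine map onto $\mathbb R^r$. So Condition 1 holds with $\eta_a=N(h_a,I)$. For $r<m$, define
$$
\lambda=\lambda_{\max}(\Lambda_{HH})=\lambda_{\max}(P^\perp\Sigma^{-1}P^\perp)>1. \tag{3}
$$
Equivalently, $1-1/\lambda$ is the largest squared canonical correlation between $T$ and $H$. By Lemma 3 in the Appendix, Condition 2 holds if $E(|Y|^p\mid a,z)$ grows at most exponentially in $z$ for some $p\ge2$ with $p>\lambda$.

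For comparisons with (2), we consider observed laws of the form
$$
Y=c(A)+\theta'v_T+e,\qquad e\perp T,\qquad e\overset{d}{=}\|\theta\|N+\xi. \tag{4}
$$
Here $N$ is standard normal, $\xi$ is centered, nondegenerate and independent of $N$, and $\sigma^2=\operatorname{Var}e$. Equation (4) restricts only the observed distribution. The linear Gaussian model produces such a law with Gaussian $e$, and (2) then reads
$$
\theta'(v_{t_1}-v_{t_2})\ \pm\ \sigma\sqrt\Delta\,\|h_{a_1}-h_{a_2}\|,\qquad \Delta=\rho-\|\theta\|^2/\sigma^2. \tag{5}
$$

## 3 Partial Identification without an Outcome Model

All proofs are in Appendix A.

### 3.1 Compatibility and the Minimal Partial R-Squared

We first determine what the controls identify and how much confounding they force.

**Proposition 1.** *Under Condition 1, a compatible model exists if and only if some kernel $F$ satisfies*
$$
P_{a,z}=\int F(\cdot\mid a,v)\,w_{a,z}(v)\,\Pi_V(dv)\qquad\text{for all }(a,z). \tag{6}
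$$
*For each $a$, this kernel is unique for almost every $v$. If $\bar g(a,v)$ is its mean, every compatible model has*
$$
R^2(t)\ge R^2_{\min}(t):=\operatorname{Var}\{\bar g(a,V)\mid T=t\}/\sigma_t^2,
$$
*and $K=F$ gives equality at every $t$. In model (1), $\check g$ is a function of $(a,v_t)$ and*
$$
\sigma_t^2R^2_{\min}(t)=\sum_{|\beta|\ge1}\{\partial_v^\beta\check g(t)\}^2/\beta!, \tag{7}
$$
*where $\beta$ runs over multi-indices. Under (4), $F$ is the law of $c(a)+\theta'v+\xi$ and $R^2_{\min}(t)=\|\theta\|^2/\sigma^2$.*

The first-order terms of (7) give the $R^2_{\min}$ of ZDF. Any curvature of the observed regression in the controls raises it.

From now on we assume that (6) is solvable and that $\rho\ge\sup_tR^2_{\min}(t)$, since otherwise the region is empty. The variance left for hidden confounding is
$$
\delta_t^2=\sigma_t^2\{\rho-R^2_{\min}(t)\}.
$$

### 3.2 The Exact Region

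Fix $a$. Let $Q_v$ be the quantile function of $F(\cdot\mid a,v)$ after centering. Let $\ell_v$ be the quantile function of $L_a(v,\cdot)$ under $\eta_a(\cdot\mid v)$. For $x\in L^1(0,1)$, the isotonic regression $\operatorname{Iso}(x)$ is the derivative of the greatest convex minorant of $s\mapsto\int_0^sx$.

For a finitely supported measure $\nu\ge0$ on the values of $z$, put
$$
\kappa_\nu(v)=\int w_{a,z}(v)\,\nu(dz),\qquad
q_v=\frac{\ell_v}{2\kappa_\nu(v)}-\operatorname{Iso}\!\Big(\frac{\ell_v}{2\kappa_\nu(v)}-Q_v\Big),
$$
with $q_v=Q_v$ when $\nu=0$. Define
$$
D_a^+=\inf_\nu\left\{\int\delta^2_{a,z}\,\nu(dz)+\int\!\!\int_0^1\big\{q_v\ell_v-\kappa_\nu(v)\,q_v^2\big\}\,ds\,\Pi_V(dv)\right\}. \tag{8}
$$
Define $D_a^-$ in the same way, with $-Q_v(1-s)$ in place of $Q_v(s)$. All of these quantities are identified.

**Theorem 1.** *Assume Condition 1, and Condition 2 at $a_1$ and $a_2$. Let*
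$$
b=\check g(t_1)-\check g(t_2)-E\{\bar g(a_1,V)-\bar g(a_2,V)\}.
$$
*Then*
$$
\mathcal I(\rho)=\big[\,b-D^+_{a_1}-D^-_{a_2},\ \ b+D^-_{a_1}+D^+_{a_2}\,\big].
$$
*Both endpoints are finite and attained. For $\rho=1$, the infimum in (8) is attained at $\nu=0$, so that $D_a^+=E\int_0^1Q_V\ell_V\,ds$.*

Each $\nu$ in (8) gives a valid bound, so an incomplete minimization is conservative. The region need not be symmetric about $b$. If $H$ is absent, it is the single point $b$, which agrees with the auxiliary variable theorem of Miao et al. (2023).

For the observed laws considered by ZDF, we can estimate the width in closed form.

**Corollary 1.1.** *Assume (1) with $r<m$, and (4) with Gaussian $e$. Let $\Omega=\operatorname{Cov}(H\mid V)$ and*
$$
d_a^2=\|h_a\|^2+\operatorname{tr}\Lambda_{HH}-(m-r)-\log\det\Omega .
$$
*Then $D_a^+=D_a^-=:D_a$, the region is $\theta'(v_{t_1}-v_{t_2})\pm(D_{a_1}+D_{a_2})$, and*
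$$
\sqrt{2/(3\pi)}\;\sigma\sqrt\Delta\;d_a\ \le\ D_a\ \le\ \sigma\sqrt{1-R^2_{\min}}\;d_a .
$$

Thus the midpoint of (2) is correct without any outcome model. At $\rho=1$ the two estimates differ by a factor less than $2.2$, in every dimension. Since $\Omega\succ I$, we have $d_a>0$. Hence, for $\Delta>0$, even the contrasts that (2) point identifies have regions of positive width.

### 3.3 The Width under Weak Hidden Confounding

A sensitivity analysis is most useful when little hidden confounding implies little bias. The following bound applies to general observed laws and needs no deconvolution.

**Proposition 2.** *Assume (1) with $r<m$. Let $2\le s<p<\infty$ with $s>\lambda$, and suppose $E(|Y-\check g(a,z)|^p\mid a,z)\le m_p^p$ for all $z$. Then*
$$
D_a^\pm\le C\,\big(\sup_z\delta_{a,z}\big)^{\vartheta}\,m_p^{1-\vartheta},\qquad \vartheta=\frac{2(p-s)}{s(p-2)},
$$
*where $C$ depends only on $s$, $\Lambda$ and $h_a$.*

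Optimizing over $s$ and $p$ gives the true exponent.

**Theorem 2.** *Assume (1) with $r<m$, and (4). Suppose that $e$ has tail index*
$$
\alpha=\lim_{y\to\infty}\frac{-\log P(|e|>y)}{\log y}\in(2,\infty].
$$
*Let $W(\Delta)$ be the length of $\mathcal I(R^2_{\min}+\Delta)$.*

1. *If $\lambda<2$, then $W(\Delta)\asymp\Delta^{1/2}$ as $\Delta\downarrow0$.*
2. *If $2\le\lambda<\alpha$, then as $\Delta\downarrow0$ we have $W(\Delta)/\Delta^{1/2}\to\infty$ and*
$$
\frac{\log W(\Delta)}{\log\Delta}\longrightarrow\frac{\alpha-\lambda}{\lambda(\alpha-2)}.
$$
*For $\alpha=\infty$, which includes Gaussian errors, the limit is $1/\lambda$.*
3. *If $\lambda>\alpha$, the region is all of $\mathbb R$ for every $\Delta>0$.*

In the linear theory, negative controls change only the constant multiplying $\Delta^{1/2}$. Here they also change the exponent, through the projection in (3), and they can turn an unbounded region into a bounded one. For $\lambda\ge2$, no bound proportional to $\Delta^{1/2}$ is valid, whatever its constant.

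**Corollary 2.1.** *In the setting of Theorem 2, $W(\Delta)=O(\Delta^{1/2})$ requires at least as many negative controls as $B'\Psi^{-1}B$ has eigenvalues in $[1,\infty)$. A bounded region with $\Delta>0$ requires at least as many as it has eigenvalues above $\alpha-1$.*

### 3.4 Assumptions about Interactions

Call an outcome model *additive* if $g(a,u)=g_0(a)+\varphi(u)$. The function $\varphi$ is arbitrary, and the noise distribution may depend on $(a,u)$.

**Theorem 3.** *Assume (1), and let $t(s)=t_2+s(t_1-t_2)$. Every compatible additive model with $R^2(t)\le\rho$ for all $t$ satisfies*
$$
\left|\mathrm{Bias}-\int_0^1\nabla_v\check g(t(s))'(v_{t_1}-v_{t_2})\,ds\right|\le\|h_{a_1}-h_{a_2}\|\int_0^1\delta_{t(s)}\,ds. \tag{9}
$$
*Under (4) this is exactly the interval (5). If $e$ is also Gaussian, every point of that interval is attained.*

So for negative control treatments, the conclusion of ZDF needs neither linearity in $U$ nor Gaussian noise. By Theorem 2, it does need the absence of interactions.

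## 4 Demonstration

Consider a design patterned on the simulation in ZDF. There are ten treatments and two confounders, and $\Psi=I$. Five rows of $B$ equal $(\beta_0,0)$ and five equal $(0,\beta_0)$. The first treatment is a negative control. Then $\lambda=1+5\beta_0^2$, so the square-root law fails once the confounders explain one sixth of the variance of each treatment.

Take $\beta_0=1$, so that $\lambda=\Omega=6$. Compare a unit dose of the sixth treatment with $t_2=0$, which gives $|h_{a_1}|=1/\sqrt6$ and $h_{a_2}=0$.

- With additive confounding and Gaussian $e$, the half-width is $\sigma\sqrt{\Delta/6}\approx0.41\,\sigma\sqrt\Delta$.
- With interactions and Gaussian $e$, it is $\Delta^{1/6+o(1)}$ as $\Delta\downarrow0$. At $\rho=1$ it lies between $2.31\,\sigma\sqrt\Delta$ and $3.63\,\sigma\sqrt\Delta$, by (13) below and Corollary 1.1.
- With interactions and $\xi$ a Student variable on five degrees of freedom, the region is $\mathbb R$ for every $\Delta>0$.

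Further controls from the first block leave $\lambda$ unchanged. One control from the second block makes $r=m$ and identifies every effect.

## 5 Conclusion

Negative controls identify the law of the outcome given the treatments and the part of the confounder that the controls reveal. The remaining ambiguity is described exactly by Theorem 1. In the Gaussian factor model, its rate of decay depends on how well the treatments predict the hidden part of the confounder.

These are population results, and they rely on an identified treatment–confounder law. Estimating (8) in general requires solving the inverse problem (6), which we have not studied. We have also not treated the boundary case $\lambda=\alpha$, or negative control outcomes.

## References

Blondel, M., Teboul, O., Berthet, Q. and Djolonga, J. (2020). Fast differentiable sorting and ranking. *ICML*.

Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A. and Syrgkanis, V. (2021). Long story short: Omitted variable bias in causal machine learning. arXiv:2112.13398.

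Cross, P. J. and Manski, C. F. (2002). Regressions, short and long. *Econometrica* 70, 357–368.

D'Haultfœuille, X., Gaillac, C. and Maurel, A. (2022). Partially linear models under data combination. IZA Discussion Paper 15230.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39, 42–47.

Fan, Y., Sherman, R. and Shum, M. (2014). Identifying treatment effects under data combination. *Econometrica* 82, 811–822.

Ghassami, A., Zhang, Y., Shpitser, I. and Tchetgen Tchetgen, E. (2023). Partial identification of causal effects using proxy variables. arXiv:2304.04374.

Kang, S., Franks, A., Shin, H., Audirac, M., Braun, D. and Antonelli, J. (2023). Partial identification and unmeasured confounding with multiple treatments and multiple outcomes. arXiv:2311.12252.

Leskelä, L. and Vihola, M. (2017). Conditional convex orders and measurable martingale couplings. *Bernoulli* 23. arXiv:1404.0999.

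Miao, W., Hu, W., Ogburn, E. L. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *Journal of the American Statistical Association*. arXiv:2011.04504.

Zheng, J., D'Amour, A. and Franks, A. (2021a). Bayesian inference and partial identification in multi-treatment causal inference with unobserved confounding. arXiv:2111.07973.

Zheng, J., D'Amour, A. and Franks, A. (2021b). Copula-based sensitivity analysis for multi-treatment causal inference with unobserved confounding. arXiv:2102.09412.

Zheng, J., Wu, J., D'Amour, A. and Franks, A. (2024). Sensitivity to unobserved confounding in studies with factor-structured outcomes. *Journal of the American Statistical Association*. arXiv:2208.06552.

## A Proofs of Theoretical Results

Write $X\preceq X'$ for the convex order and $\langle\cdot,\cdot\rangle$ for the integral pairing on $(0,1)$. We use four standard facts.

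- **(F1)** For integrable variables, $X\preceq X'$ if and only if $E|X-y|\le E|X'-y|$ for all rational $y$.
- **(F2)** For nondecreasing $x,Q\in L^1(0,1)$, $x\preceq Q$ if and only if $\int_0^sx\ge\int_0^sQ$ for all $s$, with equality at $s=1$.
- **(F3)** If two probability kernels with finite means are in convex order at every parameter value, they admit a kernel of couplings $(X,X')$ with $E(X'\mid X)=X$. This is the measurable form of Strassen's theorem (Leskelä and Vihola, 2017, Theorem 1.3).
- **(F4)** Let $\mathcal X$ be compact and convex, and let $\mathcal Y$ be convex. If a real function is concave and upper semicontinuous in $x\in\mathcal X$ and convex in $y\in\mathcal Y$, then $\sup_x\inf_y=\inf_y\sup_x$ (Fan, 1953).

**Proof of Proposition 1.** If $K$ is compatible, then $F(\cdot\mid a,v)=\int K(\cdot\mid a,v,h)\,\eta_a(dh\mid v)$ solves (6). Conversely, a solution of (6) is a compatible model that ignores $h$. For uniqueness, apply the last part of Condition 1 to the difference of two distribution functions at each rational point.

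It follows that in every compatible model, $f=g(a,\cdot)-\bar g(a,\cdot)$ has mean zero given $V$ under each $\Pi_{a,z}$. Hence
$$
\sigma_t^2R^2(t)=\sigma_t^2R^2_{\min}(t)+\int f^2\,d\Pi_t, \tag{10}
$$
which proves the lower bound and the equality case.

In model (1), $\check g(t)=E\,\bar g(a,v_t+N_r)$ with $N_r\sim N(0,I_r)$. Differentiating the Gaussian density gives $\partial_v^\beta\check g(t)=E\{\bar g(a,v_t+N_r)\mathrm{He}_\beta(N_r)\}$. Parseval's identity for the Hermite polynomials $\mathrm{He}_\beta$ yields (7). Under (4), the stated $F$ solves (6), because $\theta'V\sim N(\theta'v_t,\|\theta\|^2)$ given $T=t$. ∎

Let $\mathcal F_a$ be the set of measurable $f(v,h)$ such that, for almost every $v$, $f(v,\cdot)\preceq Q_v$ under $\eta_a(\cdot\mid v)$. Call $f\in\mathcal F_a$ *feasible at $a$* if $\int f^2\,d\Pi_{a,z}\le\delta_{a,z}^2$ for all $z$. By (F1), both $\mathcal F_a$ and the feasible set are convex. Both contain $0$. Put $J(f)=\int f\,d\Pi$.

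**Lemma 1.** *Assume Condition 1, and that $\bar g(a_1,V)$ and $\bar g(a_2,V)$ are integrable. Then $\mathcal I(\rho)$ consists of the numbers $b-J(f_1)+J(f_2)$, where $f_j$ is $\Pi$-integrable and feasible at $a_j$.*

*Proof.* Take a compatible model with $R^2\le\rho$, and let $f_j=g(a_j,\cdot)-\bar g(a_j,\cdot)$. Conditional Jensen gives $f_j\in\mathcal F_{a_j}$, and (10) gives feasibility.

Conversely, let $f_j$ be feasible. Apply (F3), with parameter $v$, to the law of $f_j(v,\cdot)$ and the centered version of $F(\cdot\mid a_j,v)$. Disintegrate the coupling into a kernel $S_j(dy\mid x,v)$ for $X'$ given $X=x$. Let $K(\cdot\mid a_j,v,h)$ be $S_j(\cdot\mid f_j(v,h),v)$ shifted by $\bar g(a_j,v)$. Its mean is $\bar g+f_j$ almost everywhere, and its $\eta_{a_j}$-average is $F$.

Put $K=F$ at all other values of $a$ and on the exceptional null sets. This model is compatible, and $R^2\le\rho$ by (10). ∎

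**Lemma 2.** *Let $p\ge2$, and let $Q\in L^p(0,1)$ and $y\in L^{p'}(0,1)$ be nondecreasing. Then $q=y-\operatorname{Iso}(y-Q)$ is nondecreasing up to a null set, satisfies $q\preceq Q$, and maximizes $2\langle x,y\rangle-\|x\|_2^2$ over nondecreasing $x\preceq Q$.*

*Proof.* Any $x\preceq Q$ lies in $L^p$. If $x\preceq Q$ and $d\in L^{p'}$ are both nondecreasing, then
$$
\langle x-Q,d\rangle\le0. \tag{11}
$$
For bounded $d$ this follows from (F2) by integration by parts. The general case follows by truncation.

Write $\hat x(s)=\int_0^sx$. Let $d=\operatorname{Iso}(y-Q)$, so that $\hat d$ is the greatest convex minorant of $\hat y-\hat Q$. These two functions agree at $0$ and $1$, and $\hat d$ is affine on each component of the open set $O$ where they differ. Thus $\hat q=\hat y-\hat d\ge\hat Q$, with equality off $O$.

On each component of $O$, the function $\hat q$ is convex. At a point of $(0,1)\setminus O$, a supporting line of $\hat Q$ also supports $\hat q$. A continuous function with a local supporting line at every interior point is convex. So $q$ is nondecreasing, and $q\preceq Q$ by (F2). In particular $q\in L^p$ and $d=y-q\in L^{p'}$.

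Off $O$ we have $q=Q$ almost everywhere. On each component of $O$, $d$ is constant and $q-Q$ integrates to zero. Hence $\langle q-Q,d\rangle=0$. By (11),
$$
\big(2\langle x,y\rangle-\|x\|_2^2\big)-\big(2\langle q,y\rangle-\|q\|_2^2\big)=2\langle x-q,d\rangle-\|x-q\|_2^2\le0.\qquad∎
$$

**Proof of Theorem 1.** Fix $a\in\{a_1,a_2\}$, and take $p$ and $G$ from Condition 2. Under $G$, the law of $H$ given $V$ is $\eta_a$, and $G$ has the same null sets as $\Pi$ and each $\Pi_{a,z}$. By Hölder's inequality, $J$ is continuous on $L^p(G)$. By Jensen's inequality, $\bar g(a,\cdot)\in L^p(G)$. So Lemma 1 applies, and it suffices to show that $J$ maps the feasible set onto $[-D_a^-,D_a^+]$.

*Step 1: compactness.* For $f\in\mathcal F_a$, convex order gives
$$
\|f\|_{L^p(G)}\le2\Big\{\int E(|Y|^p\mid a,z)\,\nu_0(dz)\Big\}^{1/p}.
$$
A sequence converging in $L^p(G)$ has a subsequence converging in $L^p(\eta_a(\cdot\mid v))$ for almost every $v$. So $\mathcal F_a$ is closed by (F1). Being also bounded and convex, it is weakly compact.

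On $\mathcal F_a$, the map $f\mapsto\int f^2d\Pi_{a,z}$ is convex and at most $\sigma_{a,z}^2$. It is lower semicontinuous by Fatou's lemma, hence weakly lower semicontinuous. The feasible set is therefore weakly compact and convex, and its image under $J$ is a compact interval.

*Step 2: duality.* Define
$$
\mathcal L(f,\nu)=J(f)+\int\Big(\delta^2_{a,z}-\int f^2d\Pi_{a,z}\Big)\nu(dz).
$$
Its infimum over $\nu$ is $J(f)$ if $f$ is feasible, and $-\infty$ otherwise. By (F4), the upper endpoint is $\inf_\nu\max_{f\in\mathcal F_a}\mathcal L(f,\nu)$. Condition 1 gives
$$
\mathcal L(f,\nu)=\int\delta^2_{a,z}\,\nu(dz)+\int\left[\int\big\{fL_a-\kappa_\nu(v)f^2\big\}\,\eta_a(dh\mid v)\right]\Pi_V(dv). \tag{12}
$$

*Step 3: maximization at each $v$.* By Condition 2, $Q_v\in L^p$ and $\ell_v\in L^{p'}$ for almost every $v$. Let $x\preceq Q_v$ be the quantile function of $f(v,\cdot)$. By the Hardy–Littlewood rearrangement inequality, the bracket in (12) is at most
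$$
\langle x,\ell_v\rangle-\kappa_\nu(v)\|x\|_2^2\ \le\ \langle q_v,\ell_v\rangle-\kappa_\nu(v)\|q_v\|_2^2 .
$$
The displayed inequality is Lemma 2 with $y=\ell_v/(2\kappa_\nu(v))$ when $\nu\neq0$. It is (11) when $\nu=0$.

To attain this value, draw $H\sim\eta_a(\cdot\mid v)$ and let $S$ be the quantile rank of $L_a(v,H)$, with ties broken by an independent uniform variable. Then $S$ is uniform and $\ell_v(S)=L_a(v,H)$ almost surely. Set $f(v,h)=E\{q_v(S)\mid H=h\}$. Then
$$
f(v,\cdot)\preceq q_v\preceq Q_v,\qquad \int fL_a\,d\eta_a=\langle q_v,\ell_v\rangle,\qquad\int f^2d\eta_a\le\|q_v\|_2^2 .
$$
This $f$ is jointly measurable. Indeed, conditional quantiles and ranks are measurable, and the convex minorant is an infimum over chords with rational endpoints.

This proves that the upper endpoint is (8). Replacing $f$ by $-f$ gives the lower endpoint. If $\rho=1$, every $f\in\mathcal F_a$ is feasible, because $\int f^2d\Pi_t\le E(\|Q_V\|_2^2\mid T=t)=\delta_t^2$. So $\nu=0$ is optimal. ∎

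**Lemma 3.** *In model (1) with $r<m$, for every $s>\lambda$ there is a possibly degenerate Gaussian $\nu_0$ such that $d\Pi/dG\in L^{s'}(G)$. If $r=m$, this holds for every $s>1$.*

*Proof.* For $n>1$, choose $\nu_0$ so that $v_{(a,z)}\sim N(0,(n-1)I_r)$. Then $G=N((0,h_a),\Gamma)$ with $\Gamma=\operatorname{diag}(nI_r,I_{m-r})$. The Gaussian integral $\int(d\Pi/dG)^{s'}dG$ is finite if $s'\Lambda^{-1}-(s'-1)\Gamma^{-1}\succ0$, which is equivalent to $s\Gamma-\Lambda\succ0$. The $HH$ block of the last matrix is $sI-\Lambda_{HH}\succ0$, and its Schur complement is positive definite for large $n$. ∎

**Proof of Corollary 1.1.** Condition 2 holds by Lemma 3. Proposition 1 gives $b=\theta'(v_{t_1}-v_{t_2})$ and $\xi\sim N(0,\sigma_\xi^2)$, where $\sigma_\xi^2=\sigma^2(1-R^2_{\min})$. The symmetry of $\xi$ gives $D_a^+=D_a^-$.

Let $\zeta_v=E(H\mid V=v)-h_a$, and let $\omega_i$ be the eigenvalues of $\Omega$. They exceed $1$, because $\Omega^{-1}$ is a diagonal block of $\Lambda^{-1}\prec I$. The Gaussian formula for relative entropy gives
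$$
2\,\mathrm{KL}(\Pi\,\|\,\Pi_V\otimes\eta_a)=E\|\zeta_V\|^2+\sum_i(\omega_i-1-\log\omega_i)=d_a^2 .
$$
For $f\in\mathcal F_a$ and $s>0$, convex order gives $\int \exp(sf)\,d\eta_a\le \exp(s^2\sigma_\xi^2/2)$. The Donsker–Varadhan inequality then gives $sJ(f)\le d_a^2/2+s^2\sigma_\xi^2/2$. Optimizing over $s$ proves the upper bound.

For the lower bound, we use the fact that a centered 1-Lipschitz function of a standard Gaussian vector is $\preceq N$. To see this, write it by the Clark–Ocone formula as a Brownian integral over $[0,1]$ with integrand $X_s$ satisfying $\|X_s\|\le1$. Add the integral of $(1-\|X_s\|^2)^{1/2}$ against an independent Brownian motion. The sum is standard normal, and the added term has conditional mean zero.

Consequently, $\sigma\sqrt\Delta\,f$ is feasible whenever $f(v,\cdot)$ is centered and 1-Lipschitz for every $v$. We make two choices of $f$.

First take $f=\zeta_v'(h-h_a)/\|\zeta_v\|$, with $f=0$ where $\zeta_v=0$. Then
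$$
J(f)=E\|\zeta_V\|\ge\Big\{\sum_i(E|\zeta_{V,i}|)^2\Big\}^{1/2}\ge\sqrt{2/\pi}\,\big(E\|\zeta_V\|^2\big)^{1/2}.
$$
The last step uses $(E|X|)^2\ge(2/\pi)EX^2$ for every Gaussian $X$. This holds because $y\mapsto E|\sqrt y+N|$ is concave, so that $E|x+N|\ge E|xN'+N|$ for an independent copy $N'$.

Next, in an eigenbasis of $\Omega$, take $f=\sum_ic_i(|h_i-h_{a,i}|-\sqrt{2/\pi})$, where $(c_i)$ is the unit vector proportional to $(\sqrt{\omega_i}-1)$. This gives
$$
D_a\ge\sigma\sqrt\Delta\,\sqrt{2/\pi}\,\Big\{\sum_i(\sqrt{\omega_i}-1)^2\Big\}^{1/2}. \tag{13}
$$
Differentiation shows that $\omega-1-\log\omega\le2(\sqrt\omega-1)^2$ for $\omega\ge1$. The two lower bounds therefore give $\sigma^2\Delta\,d_a^2\le(\pi/2+\pi)D_a^2$. ∎

**Proof of Proposition 2.** By (7), $\|\nabla_v\check g(a,z)\|\le\sigma_{a,z}\le m_p$. So $E(|Y|^p\mid a,z)$ grows at most polynomially, and Condition 2 holds.

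Let $f$ be feasible, and realize it by a compatible model as in Lemma 1. Given $T=t$, the function $f$ equals $g-\check g(t)$ minus its conditional mean given $V$. Hence $\|f\|_{L^p(\Pi_t)}\le2m_p$.

Take $G$ from Lemma 3. Averaging over $z$ gives $\|f\|_{L^p(G)}\le2m_p$ and $\|f\|_{L^2(G)}\le\sup_z\delta_{a,z}$. Since $1/s=\vartheta/2+(1-\vartheta)/p$, two applications of Hölder's inequality give
$$
|J(f)|\le\|d\Pi/dG\|_{L^{s'}(G)}\,\|f\|_{L^2(G)}^{\vartheta}\,\|f\|_{L^p(G)}^{1-\vartheta}.\qquad∎
$$

**Proof of Theorem 2.** Here $\delta_t=\delta:=\sigma\sqrt\Delta$ for all $t$, and $Q_v$ is the quantile function of $\xi$. Since $\bar g$ is affine in $v$, Lemma 1 applies in all three cases. It gives $W\ge|J(f)|$ for every bounded $f$ that is feasible at $a\in\{a_1,a_2\}$.

*Step 1: upper bounds.* We have $E|e|^p<\infty$ for $p<\alpha$. If $\lambda<2$, Proposition 2 with $s=2$ gives $W=O(\Delta^{1/2})$. If $2\le\lambda<\alpha$, it gives
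$$
W=O\big(\Delta^{(p-s)/(s(p-2))}\big)\qquad\text{whenever }\lambda<s<p<\alpha .
$$
As $s\downarrow\lambda$ and $p\uparrow\alpha$, this exponent tends to the one claimed.

*Step 2: comparison with $\Delta^{1/2}$.* Let $u_0$ be a unit eigenvector of $\Lambda_{HH}$ for $\lambda$, with its sign chosen so that $x_0=-u_0'h_a\ge0$. Put $X=u_0'(H-h_a)$. Then $X\sim N(0,1)$ under $\eta_a$, and $X\sim N(x_0,\lambda)$ under $\Pi$.

The variable $E(\xi\mid 1\{\xi>0\})$ takes two values $-c_1<0<c_2$. It is $\preceq\xi$, and it dominates in convex order every centered variable with values in $[-c_1,c_2]$. So if $\psi$ is bounded, with $E\psi(N)=0$ and $E\psi(N)^2\le1$, then $\delta\psi(X)$ is feasible for small $\delta$. Taking the supremum over $\psi$ gives
$$
\liminf_{\Delta\downarrow0}W/\delta\ \ge\ \chi^2\big(N(x_0,\lambda)\,\|\,N(0,1)\big)^{1/2}.
$$
The right side is positive because $\lambda>1$. It is infinite for $\lambda\ge2$, because $\int\exp\{x^2/2-(x-x_0)^2/\lambda\}\,dx$ then diverges. This proves part 1 and the first claim of part 2.

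*Step 3: confounding on a rare event.* Suppose $\alpha<\infty$, and fix $p>\alpha$. We have
$$
P(|\xi|>y)\ge P(|e|>2y)-P(\|\theta\||N|>y)=y^{-\alpha+o(1)}.
$$
Put $y_\varepsilon=\varepsilon^{-1/p}$. For every small $\varepsilon$ there is then a sign $\varsigma$ with $P(\varsigma\xi\ge y_\varepsilon)\ge\varepsilon$. If $\alpha=\infty$, the same statement holds with $y_\varepsilon$ a small positive constant.

Enlarging the probability space if needed, choose an event $\mathcal E\subset\{\varsigma\xi\ge y_\varepsilon\}$ of probability $\varepsilon$. Then $E(\xi\mid1_{\mathcal E})=\varsigma y(1_{\mathcal E}-\varepsilon)$ for some $y\ge y_\varepsilon$. Shrinking a centered variable lowers it in convex order. Therefore, with $x_\varepsilon$ defined by $P(N>x_\varepsilon)=\varepsilon$,
$$
f_\varepsilon=\varsigma\,y_\varepsilon\big(1\{X>x_\varepsilon\}-\varepsilon\big)\in\mathcal F_a .
$$
This function is feasible if $y_\varepsilon^2\varepsilon\le\delta^2$. Since $x_0\ge0$, $\lambda>1$ and $\log P(N>x)\sim-x^2/2$,
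$$
\varsigma J(f_\varepsilon)\ge y_\varepsilon\big\{P(N>x_\varepsilon/\sqrt\lambda)-\varepsilon\big\}=y_\varepsilon\,\varepsilon^{1/\lambda+o(1)}. \tag{14}
$$

For part 2, choose $\varepsilon$ so that $y_\varepsilon^2\varepsilon=\delta^2$. If $\alpha=\infty$, then (14) gives $W\ge\Delta^{1/\lambda+o(1)}$. Otherwise $\varepsilon=\delta^{2p/(p-2)}$, and (14) gives
$$
W\ge\Delta^{(p-\lambda)/(\lambda(p-2))+o(1)}.
$$
Letting $p\downarrow\alpha$ matches Step 1.

For part 3, fix $\Delta>0$ and $p\in(\alpha,\lambda)$. Since $p>2$, we have $y_\varepsilon^2\varepsilon\to0$, so $f_\varepsilon$ is feasible for all small $\varepsilon$. The right side of (14) tends to infinity. One sign $\varsigma$ occurs along a sequence $\varepsilon\downarrow0$, and it depends only on the law of $\xi$, so it serves for both $a_1$ and $a_2$. By convexity, $J(f_1)$ and $J(f_2)$ can each take every value in $\varsigma[0,\infty)$. Hence $b-J(f_1)+J(f_2)$ takes every real value. ∎

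**Proof of Corollary 2.1.** The matrix $\Lambda_{HH}$ is a compression of $I+B'\Psi^{-1}B$ to a subspace of codimension $r$. By the Courant–Fischer theorem, $\lambda-1$ is at least the $(r+1)$st largest eigenvalue of $B'\Psi^{-1}B$. The number of controls is at least $r$. Both claims now follow from Theorem 2. ∎

**Proof of Theorem 3.** Work in the coordinates $(V,H)$. Let $x_t=(v_t,h_a)$, which ranges over $\mathbb R^m$ because $B$ has rank $m$. Compatibility makes $\varphi$ square integrable under every $N(x,I_m)$. So $\tilde\varphi(x)=\int\varphi\,dN(x,I_m)$ is smooth, and
$$
\check g(t)=g_0(a)+\tilde\varphi(x_t),\qquad \mathrm{Bias}=\tilde\varphi(x_{t_1})-\tilde\varphi(x_{t_2}).
$$
Varying $z$ with $a$ fixed shows that $\nabla_v\tilde\varphi(x_t)=\nabla_v\check g(t)$. Differentiating the Gaussian density in $h$ gives
$$
\nabla_h\tilde\varphi(x_t)=E\{\varphi(U)(H-h_a)\mid T=t\}=E\{f(U)(H-h_a)\mid T=t\},
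$$
where $f=g-\bar g$. The second equality holds because $\varphi-f$ is a function of $V$, which is independent of $H$ given $T$. By the Cauchy–Schwarz inequality and (10), this vector has norm at most $\delta_t$. Integrating $\nabla\tilde\varphi$ along the segment from $x_{t_2}$ to $x_{t_1}$ proves (9).

Under (4), $\nabla_v\check g=\theta$ and $\delta_t=\sigma\sqrt\Delta$, so (9) is (5). If $e$ is Gaussian, take any $\gamma$ with $\|\gamma\|\le\sigma\sqrt\Delta$, and set
$$
Y=c(A)-\gamma'h_A+\theta'V+\gamma'H+\epsilon,\qquad\epsilon\sim N\big(0,\ \sigma^2-\|\theta\|^2-\|\gamma\|^2\big),
$$
with $\epsilon$ independent of $(T,U)$. This model is additive and compatible, and has $R^2\le\rho$. Its bias is $\theta'(v_{t_1}-v_{t_2})+\gamma'(h_{a_1}-h_{a_2})$, which covers (5) as $\gamma$ varies. ∎
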